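\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{model}[theorem]{Model}
\newtheorem{task}[theorem]{Control task}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathbb V}
\newcommand{\J}{\mathbb J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instantaneous control of particle systems with Coulomb repulsion: almost global stabilization and decay rates}
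\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the instantaneous rolling horizon control (IRHC) feedback, in continuous time, for fully actuated Cucker--Smale systems in dimension $d\ge2$ whose binary potential is singular at collisions. The closed loop then has unwanted equilibria, however large the gain. For repulsive Riesz potentials that are at most as singular as the Coulomb potential, we prove a local-to-global principle: once the gain exceeds a constant multiple of the threshold for local stability of the target, almost every solution converges to the target without collisions. The constant depends neither on the number $N$ of particles nor on the target. An analytic potential with bounded Hessian may be added at the cost of an additive term in the gain. For a family of nearly uniform targets, a gain independent of $N$ suffices exactly up to the Coulomb singularity. For interchangeable particles with Coulomb repulsion in the plane, we combine IRHC with optimal assignment and prove that every solution converges exponentially at an explicit rate. If the target points are separated by a distance of order $N^{-1/d}$, neither the rate nor the required gain depends on $N$. In three dimensions, the same holds with a gain that is larger by a factor $\log N$.
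\end{abstract}

\section{Introduction}

Second-order particle models describe a group through forces between pairs of its members. Adding a binary potential to the velocity alignment of Cucker and Smale \cite{CS} gives a port-Hamiltonian system \cite{JT}. A basic control objective for such a system is to bring the particles to rest at prescribed positions. Happ, Jacob and Totzeck \cite{HJT1} addressed it with \emph{instantaneous rolling horizon control} (IRHC) \cite{Hinze}, which takes one gradient step for a one-step optimal control problem. They proved convergence when the binary force is Lipschitz continuous and the gain dominates its Lipschitz constant. In \cite{HJT2}, they computed decay rates for the center of mass, observed convergence of the nonlinear system for smaller gains, and asked for explicit nonlinear decay estimates on which a tuning strategy could be based.

A Lipschitz force cannot prevent collisions. If it is replaced by a singular repulsion, no gain makes the closed-loop energy convex. Moreover, the set of collision-free configurations is not contractible, so further equilibria must appear. The question is whether these can trap the swarm, and how strong the feedback has to be to prevent this when there are many particles.

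Several approaches to collision-free stabilization are known. In \cite{CKPP}, a singular alignment weight excludes collisions, and convergence to a pattern is proved under the assumption that the particles do not collide asymptotically. In \cite{BDT}, bounded trajectories under a singular attraction--repulsion potential are shown to converge to some equilibrium. Controllability of singular particle systems is studied in \cite{MNR}. In robotics, trapping is avoided by specially designed navigation functions \cite{KR,KBK}, whose tuning exponent must be large depending on the configuration, by harmonic potentials for a single robot \cite{KK}, or by circulating forces \cite{Masoud}. For interchangeable robots, the targets can be reassigned \cite{TMK,PTK}. To our knowledge, neither a gain nor a rate uniform in the number of particles has been obtained for set-point stabilization by such a spring--damper feedback in the presence of Coulomb forces.

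Here we prove two results for the fully actuated, continuous-time closed loop. The first concerns the unmodified IRHC feedback. For Riesz repulsion up to the Coulomb singularity, the gain needed for almost global convergence agrees, up to a constant factor, with the gain needed for local stability (Theorem~\ref{thm:A}). This holds for every $N$ and every collision-free target. The second result removes the exceptional initial states for interchangeable particles with Coulomb repulsion. With optimally assigned targets, every solution converges exponentially at an explicit rate (Theorem~\ref{thm:B}). For well separated targets in the plane, the gain and the rate are independent of $N$. In three dimensions we lose a factor $\log N$ in the gain.

The proofs build on several known ideas. We use a quantitative form of Earnshaw's theorem, which is related to the separation of Coulomb energy minimizers \cite{PS}. The far field is estimated by smearing charges, as in \cite{Serfaty}, and by an $L^2$ bound in the spirit of \cite{Loeper}. Forces generated by optimal assignment appear in \cite{BL}, their semi-discrete version in \cite{GM}, and the monotonicity of assignments is used for collision avoidance in \cite{TMK}. Lyapunov functions with a corrector for Coulomb singularities were constructed in \cite{LM} for fixed $N$. The new steps are the comparison of local and global stability in Proposition~\ref{prop:landscape} and the transport corrector of Lemma~\ref{lem:transport}, which controls the singular energy at all scales at once.

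Section~\ref{sec:class} introduces the model and the two control tasks. The feedback laws and the results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Two technical lemmas are proved in the appendices.

\section{System class and problem formulation}\label{sec:class}

Let $d\ge2$ and $N\ge2$. We equip $E=(\R^d)^N$ with the inner product $\ip vw=\frac1N\sum_i v_i\cdot w_i$. Norms, gradients and Hessians on $E$ refer to this inner product. We write $x_{ij}=x_i-x_j$ and denote the set of collision-free configurations by
\[
\Omega=\{x\in E\mid x_{ij}\ne0\text{ for all }i\ne j\}.
\]

\begin{model}[Fully actuated Cucker--Smale model with singular repulsion]\label{mod}
For $s\ge0$, let $g_s(z)=|z|^{-s}/s$ if $s>0$ and $g_0(z)=-\log|z|$. Let $W\in C^2(\R^d)$ be even with $\norm{\nabla^2W}_\infty\le L$, and let $\psi\in C^1((0,\infty))$ satisfy $0\le\psi\le\bar\psi$. On $\Omega\times E$ we consider
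\begin{equation}\label{eq:open}
\dot x=v,\qquad \dot v=-\Psi(x)v-\nabla\V(x)+u,
\end{equation}
where $u(t)\in E$ is the control, $\V=\V_s+\V_W$ and
\[
(\Psi(x)v)_i=\frac1N\sum_{j\ne i}\psi(|x_{ij}|)v_{ij},\quad
\V_s(x)=\frac1{N^2}\sum_{i<j}g_s(x_{ij}),\quad
\V_W(x)=\frac1{N^2}\sum_{i<j}W(x_{ij}).
\]
\end{model}

Since $N^{-2}\sum_{i<j}|v_{ij}|^2\le\norm v^2$, we have $0\le\Psi\le\bar\psi I$ and $-LI\le\nabla^2\V_W\le LI$. The case $s=d-2$ is the Coulomb potential, for which we write $g=g_{d-2}$ and $K(z)=-\nabla g(z)=z/|z|^d$. The regularized Morse potential of \cite{HJT2} is an admissible, real analytic choice for $W$.

Fix a target $a\in\Omega$ and set
\begin{equation}\label{eq:numbers}
\delta=\min_{i\ne j}|a_{ij}|,\qquad \mu=\frac1{N\delta^d},\qquad \Lambda=-\lambda_{\min}\big(\nabla^2\V_s(a)\big)\ge0 .
\end{equation}
The number $\mu$ stays bounded when the target points are separated by a distance of order $N^{-1/d}$. The number $\Lambda$ measures the instability that the repulsion causes at the target. For a permutation $\sigma$, let $(\sigma a)_i=a_{\sigma(i)}$. Then
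\[
\dist(x)=\min_\sigma\norm{x-\sigma a}
\]
is the $2$-Wasserstein distance between the empirical measures of $x$ and $a$.

\begin{task}[Labelled set-point stabilization]\label{task:lab}
Find $u$ such that $x(t)\in\Omega$ for all $t\ge0$, and $x(t)\to a$, $v(t)\to0$ as $t\to\infty$.
\end{task}

\begin{task}[Unlabelled set-point stabilization]\label{task:unlab}
Find $u$ such that $x(t)\in\Omega$ for all $t\ge0$, and $\dist(x(t))\to0$, $v(t)\to0$ as $t\to\infty$.
\end{task}

Throughout, $C$ and $c'$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and $s$. We fix, for each $d$, a smooth radial probability density $\varphi$ supported in the unit ball and write $\varphi_r=r^{-d}\varphi(\cdot/r)$. By Newton's theorem, $K*\varphi_r=K$ outside the ball of radius $r$.

\section{IRHC closed loops and their stability properties}\label{sec:results}

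\subsection{Description of the feedback laws}

We recall the construction of \cite{HJT1,HJT2}. One semi-explicit Euler step for \eqref{eq:open} predicts
\[
v^+=v+\Delta t\,(u-\Psi(x)v-\nabla\V(x)),\qquad x^+=x+\Delta t\,v^+ .
\]
Given a set point $b\in E$, the cost is $\frac{\Delta t}2(\norm{v^+}^2+c\norm{x^+-b}^2)$. A gradient step of size $\varrho$ from an initial guess $u_0$ gives
\[
u=u_0-c_1v+c_2\big(\Psi(x)v+\nabla\V(x)-u_0\big)-c_3(x-b),
\]
with $c_1=\varrho(\Delta t)^2(1+c(\Delta t)^2)$, $c_2=c_1\Delta t$ and $c_3=c\varrho(\Delta t)^3$. We allow any $c_1,c_3>0$ and $0\le c_2<1$. This includes the IDA-PBC controller of \cite{HJT2}, for which $c_2=0$. Define
\begin{equation}\label{eq:par}
\theta=1-c_2,\qquad k=\frac{c_3}\theta,\qquad D(x)=c_1I+\theta\Psi(x),\qquad \alpha=\min\Big\{c_1,\frac{c_3}{c_1+\bar\psi}\Big\}.
\end{equation}
We call $k$ the \emph{gain}. The continuous-time closed loop reads
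\begin{equation}\label{eq:closed}
\dot x=v,\qquad\dot v=-D(x)v-\theta\big(\nabla\V(x)-u_0+k(x-b)\big).
\end{equation}

For Control task~\ref{task:lab}, we take $b=a$ and $u_0=\nabla\V(a)$, as in \cite{HJT2}. This yields the \emph{labelled closed loop}
\begin{equation}\label{eq:lab}
\dot x=v,\quad\dot v=-D(x)v-\theta\nabla F(x),\qquad F(x)=\V(x)-\ip{\nabla\V(a)}x+\frac k2\norm{x-a}^2 .
\end{equation}

For Control task~\ref{task:unlab}, let $s=d-2$. The set point and the initial guess should now be independent of the labels of the target points. We take $b=\sigma a$, where $\sigma$ is an optimal assignment for the current position, and
\[
(u_0)_i=\nabla U(x_i),\qquad U(z)=\frac1N\sum_j(g*\varphi_{\delta/10}+W)(z-a_j).
\]
By Newton's theorem, $\nabla U(a_i)=(\nabla\V(a))_i$, so this guess agrees with the previous one at the target. Let
\[
\J(x)=\V(x)-\frac1N\sum_iU(x_i)+\text{const},\qquad\J(a)=0 .
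\]
This function is invariant under permutations. We obtain the \emph{unlabelled closed loop} and its Hamiltonian,
\begin{gather}
\dot x=v,\qquad\dot v=-D(x)v-\theta\nabla\J(x)-c_3(x-\sigma a),\label{eq:unlab}\\
H(x,v)=\frac12\norm v^2+\theta\J(x)+\frac{c_3}2\dist(x)^2 .\nonumber
\end{gather}

\begin{definition}
A solution of \eqref{eq:unlab} is a curve $x$ in $\Omega$ with locally Lipschitz velocity $v$, together with a measurable $\sigma(t)$, such that $\norm{x(t)-\sigma(t)a}=\dist(x(t))$ and \eqref{eq:unlab} hold for almost all $t$.
\end{definition}

\subsection{Convergence results}

The first theorem determines the order of the gain needed for Control task~\ref{task:lab}.

\begin{theorem}[Local-to-global principle]\label{thm:A}
Consider the labelled closed loop \eqref{eq:lab} with any $N\ge2$ and any $a\in\Omega$.
\begin{enumerate}
\item[(i)] Let $0\le s\le d-2$ and let $W$ be real analytic. There is a constant $C_*$, depending only on $d$ and $s$, such that the following holds if
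\begin{equation}\label{eq:gainA}
k\ge C_*(\Lambda+L).
\end{equation}
Every solution starting in $\Omega\times E$ is global and stays at a positive distance from collisions. For Lebesgue almost every initial state, $(x(t),v(t))\to(a,0)$, and the error is $O(\mathrm e^{-\alpha't})$ for every $\alpha'<\alpha/2$.
\item[(ii)] Let $s\ge0$ and $k<\Lambda-L$. Then the initial states whose solution converges to $(a,0)$ form a Lebesgue null set.
\end{enumerate}
\end{theorem}

For $W=0$, the target is thus unstable for $k<\Lambda$ and almost globally attractive for $k\ge C_*\Lambda$. The exceptional set in (i) cannot be empty. Otherwise $(a,0)$ would be globally asymptotically stable and $\Omega$ would be contractible. This is false, because $x\mapsto x_{12}/|x_{12}|$ maps $\Omega$ onto the unit sphere and has a continuous right inverse. In particular, the constant in the error bound necessarily depends on the initial state.

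The discontinuous feedback \eqref{eq:unlab} is not subject to this obstruction.

\begin{theorem}[Global exponential decay]\label{thm:B}
Let $d\in\{2,3\}$ and $s=d-2$. Set $\ell_N=1$ if $d=2$ and $\ell_N=\log N$ if $d=3$. There is an absolute constant $C_*$ such that the following holds for all $N\ge2$ and $a\in\Omega$ if
\begin{equation}\label{eq:gainB}
k\ge C_*(\mu\ell_N+L).
\end{equation}
For every initial state in $\Omega\times E$, the closed loop \eqref{eq:unlab} has a global solution. Every global solution stays at a positive distance from collisions and satisfies
\begin{equation}\label{eq:decay}
\frac12\norm{v(t)}^2+\frac{c_3}4\dist(x(t))^2\le H(x(t),v(t))\le2\,\mathrm e^{-\alpha t/70}H_0,\qquad t\ge0,
\end{equation}
where $H_0=H(x(0),v(0))$. For $H_0>0$ and $t>\frac{70}\alpha\log\frac{128NH_0}{c_3\delta^2}$, the optimal assignment is unique and constant, and every particle is within $\delta/4$ of its target point.
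\end{theorem}

The initial positions may be arbitrarily clustered, since they enter \eqref{eq:decay} only through $H_0$. We do not claim that solutions are unique.

\subsection{Parameter implications}

Both theorems give the same tuning rule. First choose $c_3$ so that $k=c_3/(1-c_2)$ exceeds the threshold. Then choose $c_1=\sqrt{c_3}$, which gives $\alpha\ge\sqrt{c_3}/2$ whenever $c_3\ge\bar\psi^2$. The correction term that distinguishes IRHC from IDA-PBC multiplies both the sufficient and the necessary value of $c_3$ by $1-c_2$. It remains to see how $\Lambda$ depends on $N$.

\begin{prop}\label{prop:lambda}
\begin{enumerate}
\item[(i)] If $s=d-2$, then $\mu/2\le\Lambda\le C\mu\log N$ for every $a\in\Omega$.
\item[(ii)] Fix $0<\varepsilon\le1/2$. For $n\in\mathbb N$, let the target consist of the points $z/n$ with $z\in\Z^d$, $|z|\le n$, and the point $(\varepsilon/n,0,\dots,0)$. If $s\le d-2$, then $\Lambda$ is bounded in $n$. If $s>d-2$ and $\varepsilon$ is small enough, then $\Lambda\ge c'N^{(s+2)/d-1}$.
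\end{enumerate}
\end{prop}

For the targets in (ii), with $\varepsilon$ small and $W$ analytic, Theorem~\ref{thm:A} therefore shows that one gain achieves almost global convergence for all $n$ if and only if $s\le d-2$.

\section{Proofs of the convergence results}\label{sec:proofs}

\subsection{Stable configurations and the Coulomb field}

We begin with a quantitative version of Earnshaw's theorem. The diagonal blocks of $\nabla^2\V_s(x)$ are $T_i(x)=\frac1N\sum_{j\ne i}\nabla^2g_s(x_{ij})$, and the other blocks are $-\frac1N\nabla^2g_s(x_{ij})$.

\begin{lemma}\label{lem:earnshaw}
Let $x\in\Omega$ and suppose that $\nabla^2\V_s(x)\ge-\lambda I$.
\begin{enumerate}
\item[(i)] If $s=d-2$, then $\norm{T_i(x)}\le(d-1)\lambda$ and $N^{-1}|x_{ij}|^{-d}\le2\lambda$ for all $i\ne j$.
\item[(ii)] If $s<d-2$, then $\frac1N\sum_{j\ne i}|x_{ij}|^{-s-2}\le d\lambda/(d-2-s)$ for all $i$.
\end{enumerate}
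\end{lemma}

\begin{proof}
The blocks $T_i+\lambda I$ are positive semidefinite and $\Delta g_s(z)=-(d-2-s)|z|^{-s-2}$. Taking traces gives (ii). For $s=d-2$, these blocks have trace $d\lambda$, so $-\lambda I\le T_i\le(d-1)\lambda I$. An off-diagonal block of a positive semidefinite matrix is bounded in norm by the geometric mean of the norms of the two corresponding diagonal blocks. Since $\norm{\nabla^2g(z)}=(d-1)|z|^{-d}$, we get $(d-1)N^{-1}|x_{ij}|^{-d}\le d\lambda$.
\end{proof}

In the Coulomb case, we will work in \emph{normalized units}. We divide $x$, $v$ and $a$ by $\delta$ and replace $W$ and $\psi$ by $\delta^{-2}W(\delta\,\cdot)$ and $\psi(\delta\,\cdot)$. The target is then $1$-separated, and the factor $1/N$ in front of the Coulomb forces becomes $\mu$. The numbers $L,\Lambda,\bar\psi,c_1,c_2,c_3$ are unchanged, and energies are multiplied by $\delta^{-2}$. In these units, let $r_0=1/10$, $K_0=K*\varphi_{r_0}$ and
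\begin{gather*}
f(z)=\sum_jK_0(z-a_j),\qquad G_i(x)=\sum_{j\ne i}K(x_{ij})-f(x_i),\\
J(x)=\frac1N\sum_{i<j}g(x_{ij})-\frac1N\sum_{i,j}(g*\varphi_{r_0})(x_i-a_j)+\text{const},\qquad J(a)=0 .
\end{gather*}
Then $\nabla J=-G$ and $G(a)=0$. With $e=x-a$, we have
\begin{equation}\label{eq:P}
\J=\mu J+P,\qquad|P(x)|\le\frac L2\norm e^2,\qquad\norm{\nabla P(x)}\le L\norm e .
\end{equation}
Indeed, $2N^2P(x)=\sum_{i,j}[W(x_{ij})-W(x_i-a_j)-W(a_i-x_j)+W(a_{ij})]$, and each bracket is at most $L|e_i||e_j|$ in modulus. Moreover, $(\nabla P)_i=\frac1N\sum_j[\nabla W(x_{ij})-\nabla W(x_i-a_j)]$.

\begin{lemma}\label{lem:lip}
In normalized units, $\mu\norm{\nabla f}_\infty\le C\Lambda$.
\end{lemma}

\begin{proof}
Let $|z-a_i|\le2r_0$. For $j\ne i$, we have $|\nabla K_0(z-a_j)-\nabla K(a_{ij})|\le C|a_{ij}|^{-d-1}$. The sum of these bounds over a $1$-separated set is at most $C$. Thus $\mu|\nabla f(z)|\le\norm{T_i(a)}+C\mu$, which is at most $C\Lambda$ by Lemma~\ref{lem:earnshaw}. Outside the balls $\overline B(a_i,r_0)$, the entries of $\nabla f$ are harmonic, and they vanish at infinity. The maximum principle gives the claim.
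\end{proof}

The next lemma isolates the pairs that can come close to each other. Let $h_1,\dots,h_N\ge0$ be radii with $|e_i|\le h_i$, and write $\norm h^2=\frac1N\sum_ih_i^2$. We call $i\ne j$ \emph{near} if $|a_{ij}|\le4\max\{h_i,h_j\}$, and \emph{far} otherwise. Let $\cP$ contain each near pair once, ordered as $(i,j)$ with $h_j\le h_i$. By the separation of $a$,
\begin{equation}\label{eq:count}
h_i\ge\tfrac14\ \text{ and }\ |x_{ij}|\le6h_i\ \text{ for }(i,j)\in\cP,\qquad\#\{j\mid(i,j)\in\cP\}\le Ch_i^d\ \text{ for all }i .
\end{equation}
Far pairs satisfy $|x_{ij}|\ge|a_{ij}|/2$. Writing $g$ also for its radial profile, we define the near-field energy
\[
\cN=\frac1N\sum_{(i,j)\in\cP}\big(g(|x_{ij}|)-g(8h_i)\big).
\]
All of its terms are nonnegative.

\begin{lemma}\label{lem:far}
In normalized units, let $x\in\Omega$ and $\xi\in E$ satisfy $|e_i|\le h_i$ and $|\xi_i|\le h_i$ for all $i$. Then
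\[
\Big|\ip{G(x)}\xi-\frac1N\sum_{(i,j)\in\cP}K(x_{ij})\cdot\xi_{ij}\Big|\le C\norm h^2,\qquad|J(x)-\cN|\le C\norm h^2 .
\]
\end{lemma}

The lemma requires no bound on the density of $x$ and contains no logarithm of $N$. Its proof is given in Appendix~\ref{app:far}.

\subsection{Labelled set-point stabilization}

\begin{prop}\label{prop:landscape}
Let $0\le s\le d-2$ and assume \eqref{eq:gainA} with $C_*$ large enough. If $x\in\Omega$ satisfies $\nabla F(x)=0$ and $\nabla^2F(x)\ge0$, then $x=a$.
\end{prop}

\begin{proof}
Let $e=x-a$. Since $k\ge L$, the assumptions give
\begin{equation}\label{eq:crit}
\nabla^2\V_s(x)\ge-2kI,\qquad(k-L)\norm e^2\le-\ip{\nabla\V_s(x)-\nabla\V_s(a)}e .
\end{equation}

First let $s=d-2$ and use normalized units. By Lemma~\ref{lem:earnshaw}, the points $x_i$ are $r$-separated with $r=(\mu/4k)^{1/d}$. Hence the $m$th nearest neighbor of $x_i$ is at distance at least $c'rm^{1/d}$. Choose $h_i=|e_i|$. By \eqref{eq:count}, for each $i$,
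\[
\sum_{j:(i,j)\in\cP}|x_{ij}|^{1-d}\le Cr^{1-d}\sum_{1\le m\le Ch_i^d}m^{1/d-1}\le Cr^{1-d}h_i .
\]
We have $-(\nabla\V_s(x)-\nabla\V_s(a))_i=\mu(G_i(x)+f(x_i)-f(a_i))$, and $|e_{ij}|\le2h_i$ on $\cP$. By Lemmas~\ref{lem:lip} and~\ref{lem:far} and $\mu\le2\Lambda$, it follows that
\[
(k-L)\norm e^2\le C(\Lambda+\mu r^{1-d})\norm e^2\le C\big(\Lambda+\Lambda^{1/d}k^{1-1/d}\big)\norm e^2 .
\]
For large $C_*$, this forces $e=0$.

Now let $s<d-2$, and put $K^s(z)=z/|z|^{s+2}$. For $0<\tau\le1/2$ and $y,z\ne0$, we claim that
\begin{equation}\label{eq:pair}
|K^s(y)-K^s(z)|\le\big(C\tau^{-s-1}|z|^{-s-2}+4\tau|y|^{-s-2}\big)|y-z| .
\end{equation}
If $|y-z|\le|z|/2$, this follows from the mean value theorem. If $|y-z|>|z|/2$, we bound the left-hand side by $|y|^{-s-1}+|z|^{-s-1}$. For $|y|\ge\tau|z|$, this is at most $4\tau^{-s-1}|z|^{-s-2}|y-z|$. For $|y|<\tau|z|$, it is at most $2|y|^{-s-1}\le4\tau|y|^{-s-2}|y-z|$.

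The right-hand side of the second inequality in \eqref{eq:crit} equals $N^{-2}\sum_{i<j}(K^s(x_{ij})-K^s(a_{ij}))\cdot e_{ij}$. We insert \eqref{eq:pair}, use $|e_{ij}|^2\le2|e_i|^2+2|e_j|^2$, and apply Lemma~\ref{lem:earnshaw}(ii) to both $a$ and $x$. This yields
\[
(k-L)\norm e^2\le C(\tau^{-s-1}\Lambda+\tau k)\norm e^2 .
\]
Choosing first $\tau$ small and then $C_*$ large gives $e=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We first show, for any $s\ge0$, that the initial states converging to some $(x_*,0)$ with $\nabla F(x_*)=0$ and $\nabla^2F(x_*)\not\ge0$ form a null set. The symmetric matrix $z^2I+zD(x_*)+\theta\nabla^2F(x_*)$ has a negative eigenvalue for $z=0$ and is positive definite for large $z$. It is therefore singular for some $z>0$, and this $z$ is an eigenvalue of the linearization of \eqref{eq:lab}. By the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, applied to the time-one map, $(x_*,0)$ has a neighborhood such that the states whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The time-$n$ maps are $C^1$ diffeomorphisms between open sets, so preimages of null sets are null. This proves the claim; compare \cite{PP}. Part (ii) follows, since $\lambda_{\min}(\nabla^2F(a))\le k-\Lambda+L<0$.

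For (i), note that $k>L$ implies that $F$ has compact sublevel sets in $\Omega$. The energy $\frac12\norm v^2+\theta F(x)$ has time derivative $-\ip{Dv}v\le-c_1\norm v^2$. Thus every solution is global and stays in a compact subset of $\Omega\times E$.

To see that it converges, we follow \cite{HJ}. For small $\epsilon>0$, the function $\cL=\frac12\norm v^2+\theta F+\epsilon\ip{\nabla F}v$ satisfies $\dot\cL\le-c'(\norm v+\norm{\nabla F})^2$, with constants that here depend on the solution. The $\omega$-limit set consists of equilibria, on which $F$ has a constant value $F_\infty$. Since $F$ is analytic, the {\L}ojasiewicz inequality $|F-F_\infty|^{1-\vartheta}\le C\norm{\nabla F}$ holds near this set for some $\vartheta\in(0,1/2]$. For large $t$, we obtain $(\cL-\theta F_\infty)^{1-\vartheta}\le C(\norm v+\norm{\nabla F})$. Unless the solution is stationary, this gives $-\frac{\mathrm d}{\mathrm dt}(\cL-\theta F_\infty)^\vartheta\ge c'\norm v$. Hence $\norm v$ is integrable and the solution converges to an equilibrium. By Proposition~\ref{prop:landscape} and the first paragraph, the limit is $(a,0)$ for almost every initial state.

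Finally, $\theta\nabla^2F(a)\ge\theta(k-\Lambda-L)I\ge\frac{c_3}2I$ if $C_*\ge2$. Pairing the eigenvalue equation at $(a,0)$ with an eigenvector shows that each eigenvalue solves $z^2+\gamma z+\kappa=0$ for some $\gamma\in[c_1,c_1+\bar\psi]$ and $\kappa\ge c_3/2$. Thus $\operatorname{Re}z\le-\min\{\gamma/2,\kappa/\gamma\}\le-\alpha/2$, which gives the asymptotic rate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lambda}]
Let $s=d-2$. The bound $\Lambda\ge\mu/2$ follows from Lemma~\ref{lem:earnshaw}. In normalized units, $\cP$ is empty for small $e$ and $h_i=|e_i|$, so Lemma~\ref{lem:far} gives $\norm{\nabla^2J(a)}\le C$. The difference $\nabla^2\V_s(a)-\mu\nabla^2J(a)$ is block diagonal with blocks $T_i(a)+O(\mu)$. Therefore
\begin{equation}\label{eq:lambda}
\Lambda\le C\mu+\max_i\norm{T_i(a)} .
\end{equation}
Ordering the neighbors of $a_i$ by distance gives $\norm{T_i(a)}\le C\mu\sum_{m\le N}1/m$, and (i) follows.

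In (ii), $N$ is of order $n^d$ and $\mu$ is bounded. Constants may now depend on $\varepsilon$. If $s<d-2$, then $\nabla^2g_s(z)\ge-|z|^{-s-2}I$ implies $\Lambda\le2\max_i\frac1N\sum_{j\ne i}|a_{ij}|^{-s-2}\le C$.

If $s=d-2$, put $y=na_i$ and $A=\nabla^2(g*\varphi)$. Then $Nn^{-d}T_i(a)=\sum_{z\in\Z^d,|z|\le n}A(y-z)+O(1)$. Since $|\nabla A(z)|\le C(1+|z|)^{-d-1}$, the sum differs by $O(1)$ from the integral of $A(y-\cdot)$ over the unit cubes centered at these lattice points. Their union differs from $B(0,n)$ within a shell of bounded width. This shell contributes $O(1)$, because $|A(z)|\le C(1+|z|)^{-d}$. The integral over $B(0,n)$ is bounded, because the field of a uniformly charged ball has a Lipschitz constant independent of the radius. By \eqref{eq:lambda}, $\Lambda$ is bounded.

If $s>d-2$, move only the additional point, in the second coordinate direction. The corresponding Rayleigh quotient of $\nabla^2\V_s(a)$ is at most $N^{-1}n^{s+2}(C'-\varepsilon^{-s-2})$. Here $C'$ is independent of $\varepsilon$ and $n$, since $\sum_{z\in\Z^d\setminus\{0\}}|z|^{-s-2}<\infty$. The claim follows for small $\varepsilon$.
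\end{proof}

\subsection{Unlabelled set-point stabilization}

The usual way to obtain a decay rate is to add a multiple of $\ip ev$ to the Hamiltonian. This does not control the singular energy $\cN$, because $x_{ij}$ can be tiny and orthogonal to $a_{ij}$. We therefore use a second transport problem, which appears only in the proof.

In normalized units, let $\nu$ be the measure with density $\sum_j\varphi_{r_0}(\cdot-a_j)$. Define the convex functions
\[
\Phi_0(x)=\max_\sigma\ip x{\sigma a},\qquad\Phi(x)=\max\frac1N\sum_ix_i\cdot\int y\dd\nu_i(y),
\]
where the second maximum is over all decompositions $\nu=\sum_i\nu_i$ into probability measures. For $x\in\Omega$, the optimal decomposition is unique, and it has the following form \cite{AHA}. There are $p_1,\dots,p_N\in\R$ such that $\nu_i$ is the restriction of $\nu$ to the cell
\begin{equation}\label{eq:cell}
\{y\mid x_i\cdot y-p_i=w(y)\},\qquad w(y)=\max_l(x_l\cdot y-p_l).
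\end{equation}
Consequently, $\Phi$ is $C^1$ on $\Omega$, and $\beta=\nabla\Phi(x)$ is the vector of barycenters $\beta_i=\int y\dd\nu_i$.

\begin{lemma}\label{lem:transport}
Let $d\in\{2,3\}$, $x\in\Omega$ and $e=x-a$ in normalized units. There are radii $h_i\ge\max\{|e_i|,|x_i-\beta_i|\}$ with $\norm h\le6\norm e$ such that
\[
\cB=\frac1N\sum_{(i,j)\in\cP}|x_{ij}|^{2-d}\qquad\text{and}\qquad\cQ=\frac1N\sum_{(i,j)\in\cP}K(x_{ij})\cdot\beta_{ij}
\]
satisfy $2(\cN+\cB)\le\cQ/12+C\ell_N\norm e^2$.
\end{lemma}

In words, passing from $x$ to $\beta$ stretches most near pairs so strongly that the work done by their repulsion dominates their energy. The proof is given in Appendix~\ref{app:transport}.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We use normalized units.

\emph{Step 1: estimates at a fixed state.} Let $x\in\Omega$, let $\sigma$ be an optimal assignment, and relabel $a$ so that $\sigma$ is the identity. This does not change $H$, $G$ or $\beta$. Then $\norm e=\dist(x)$. Comparing with a transposition shows that $x_{ij}\cdot a_{ij}\ge0$ for all $i,j$. Take the radii of Lemma~\ref{lem:transport}. By Lemma~\ref{lem:far}, \eqref{eq:P} and \eqref{eq:gainB} with $C_*$ large,
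\begin{equation}\label{eq:Hbounds}
\frac12\norm v^2+\frac{c_3}4\norm e^2+\theta\mu\cN\le H\le\frac12\norm v^2+c_3\norm e^2+\theta\mu\cN .
\end{equation}
This proves the first inequality in \eqref{eq:decay}. Every pair with $|x_{ij}|<1/2$ is near and contributes at least $(g(|x_{ij}|)-g(2))/N$ to $\cN$. Hence $H$ has compact sublevel sets in $\Omega\times E$.

Set $\zeta=e+(x-\beta)/12$. Since $\norm{x-\beta}\le6\norm e$, we have $\norm\zeta\le\frac32\norm e$ and $\ip e\zeta\ge\frac12\norm e^2$. We apply Lemma~\ref{lem:far} with $\xi=e$ and with $\xi=x-\beta$. Using $K(x_{ij})\cdot e_{ij}\le|x_{ij}|^{2-d}$ and then Lemma~\ref{lem:transport}, we find
\[
\ip G\zeta\le\frac{13}{12}\cB-\frac{\cQ}{12}+C\norm e^2\le-2\cN+C\ell_N\norm e^2 .
\]
Together with \eqref{eq:P} and \eqref{eq:gainB}, this gives
\begin{equation}\label{eq:virial}
\ip{-\theta\nabla\J(x)-c_3e}\zeta\le-2\theta\mu\cN-\frac{3c_3}8\norm e^2 .
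\end{equation}

\emph{Step 2: differentiation along solutions.} Let $\Gamma\in\{\Phi_0,\Phi\}$, and let $p(t)$ be $\sigma(t)a$ or $\beta(t)$, respectively. Then $p(t)$ is a subgradient of $\Gamma$ at $x(t)$. Hence $\frac{\mathrm d}{\mathrm dt}\Gamma(x(t))=\ip{p(t)}{v(t)}$ almost everywhere, and
\[
\Gamma(x(t+\tau))+\Gamma(x(t-\tau))-2\Gamma(x(t))\ge\ip{p(t)}{x(t+\tau)+x(t-\tau)-2x(t)} .
\]
Dividing by $\tau^2$ and letting $\tau\to0$ shows that $\frac{\mathrm d^2}{\mathrm dt^2}\Gamma(x)\ge\ip p{\dot v}$ in the sense of distributions. Now $\frac12\dist(x)^2=\frac12\norm x^2+\frac12\norm a^2-\Phi_0(x)$, and $Y=\ip\zeta v$ is the time derivative of $\frac{13}{24}\norm x^2-\Phi_0(x)-\frac1{12}\Phi(x)$. We conclude that
\begin{equation}\label{eq:derivatives}
\dot H=-\ip{Dv}v,\qquad\dot Y\le\frac{13}{12}\norm v^2+\ip\zeta{\dot v},
\end{equation}
where the inequality holds in the sense of distributions. In particular, every solution stays in a compact subset of $\Omega\times E$.

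\emph{Step 3: existence.} The argument is an elementary analogue of \cite{BCC}. Write \eqref{eq:unlab} as $\dot v=A(x,v)+c_3\sigma a$, where $A$ is locally Lipschitz and independent of $\sigma$. At the initial state, choose $\sigma$ to maximize the triple $(\ip x{\sigma a},\ip v{\sigma a},\ip{A(x,v)}{\sigma a})$ lexicographically, and solve the equation with this $\sigma$ frozen. For $\sigma'\ne\sigma$, let $\chi(t)=\ip{x(t)}{\sigma a-\sigma'a}$. If $\chi(0)$ and $\dot\chi(0)$ do not both vanish, the first nonzero one is positive. If both vanish, then
\[
\ddot\chi(0)\ge c_3\ip{\sigma a}{\sigma a-\sigma'a}=\frac{c_3}2\norm{\sigma a-\sigma'a}^2>0 .
\]
Thus $\sigma$ remains optimal for a positive time. By Zorn's lemma, there is a maximal solution. If its interval were bounded, Step~2 would give a limit in $\Omega\times E$ at the endpoint, from which the solution could be continued. So it is global.

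\emph{Step 4: decay.} Since $c_1I\le D\le(c_1+\bar\psi)I$, Young's inequality gives
\[
|\ip{Dv}\zeta|\le\frac{c_3}8\norm e^2+\frac{9(c_1+\bar\psi)}{2c_3}\ip{Dv}v .
\]
We insert this and \eqref{eq:virial} into \eqref{eq:derivatives}. By the definition of $\alpha$,
\[
\frac{13}{12}\norm v^2+\ip\zeta{\dot v}\le\frac7\alpha\ip{Dv}v-\frac{c_3}4\norm e^2-2\theta\mu\cN .
\]
With \eqref{eq:Hbounds}, it follows that $\cL=H+\alpha Y/14$ satisfies $\dot\cL\le-\alpha H/56$ in the sense of distributions. Moreover, $\alpha^2\le c_3$, so
\[
\frac{\alpha|Y|}{14}\le\frac3{28}\sqrt{c_3}\,\norm e\norm v\le\frac{3\sqrt2}{28}H\le\frac H6 .
\]
Hence $\frac56H\le\cL\le\frac76H$ and $\dot\cL\le-\alpha\cL/70$. This yields $H(t)\le\frac75\mathrm e^{-\alpha(t-t')/70}H(t')$ for almost all $t'<t$. By continuity of $H$, the same holds for all $t'<t$, which proves \eqref{eq:decay}.

For the times in the last assertion, \eqref{eq:decay} gives $N\dist(x)^2<\delta^2/16$ in the original units. Every particle is then within $\delta/4$ of its assigned point. This assignment is the only optimal one, and it is constant by continuity.
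\end{proof}

\section{Conclusion}

For repulsion up to the Coulomb singularity, the unwanted equilibria of the IRHC closed loop are all unstable once the gain exceeds a fixed multiple of the local stability threshold, up to an additive term for the smooth part of the potential. For interchangeable Coulomb particles in two and three dimensions, optimal assignment removes these equilibria and gives a global exponential estimate with an explicit rate. Both results concern the fully actuated system in continuous time. They do not cover the discrete-time iteration, in which a close encounter can increase the energy. We also leave open whether the factor $\log N$ in three dimensions can be removed, and whether the local-to-global principle itself fails for $s>d-2$.

\appendix

\section{Proof of Lemma~\ref{lem:far}}\label{app:far}

Let $R_i=G_i-\sum_{j\text{ near }i}K(x_{ij})$. For far pairs, $K_0(x_i-a_j)=K(x_i-a_j)$. Therefore
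\begin{equation}\label{eq:R}
R_i=\sum_{j\text{ far from }i}\big(K(x_{ij})-K(x_i-a_j)\big)-K_0(e_i)-\sum_{j\text{ near }i}K_0(x_i-a_j).
\end{equation}
This expression is smooth on the set of all $x$ with $|e_i|\le h_i$ for every $i$, including configurations with collisions. We show on this set that
\begin{equation}\label{eq:Rbound}
\Big|\sum_i\xi_i\cdot R_i\Big|\le C\sum_ih_i^2,
\end{equation}
which is the first assertion.

The second term in \eqref{eq:R} is at most $Ch_i$ in modulus. For the third term, we use $|K_0(z)|\le C(1+|z|)^{1-d}$ and the packing bound
\[
\sum_{j:|z-a_j|\le t}(1+|z-a_j|)^{1-d}\le Ct,\qquad z\in\R^d,\ t\ge\tfrac14 .
\]
If $|a_{ij}|\le4h_i$, then $h_i\ge1/4$ and $|x_i-a_j|\le5h_i$. For fixed $i$, these pairs contribute at most $Ch_i^2$ to \eqref{eq:Rbound}. The other near pairs satisfy $4h_i<|a_{ij}|\le4h_j$, so $|\xi_i|\le h_j$ and $|x_i-a_j|\ge\frac34|a_{ij}|$. For fixed $j$, they contribute at most $Ch_j^2$.

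For the first term, we smear particle $i$ at the radius $\rho_i=\max\{h_i,r_0\}$. For all $i,j$, including $i=j$, define
\[
S_{ij}=(K*\varphi_{\rho_i}*\varphi_{\rho_j})(x_i-x_j)-(K*\varphi_{\rho_i}*\varphi_{\rho_j})(x_i-a_j).
\]
A far pair satisfies $|a_{ij}|>4\max\{\rho_i,\rho_j\}$. Both arguments then have modulus at least $\rho_i+\rho_j$, and Newton's theorem gives $S_{ij}=K(x_{ij})-K(x_i-a_j)$. For every pair, $\norm{\nabla(K*\varphi_r)}_\infty\le Cr^{-d}$ gives $|S_{ij}|\le Ch_j\max\{\rho_i,\rho_j\}^{-d}$. By \eqref{eq:count},
\[
\Theta:=\sum_{j=i\text{ or }j\text{ near }i}\frac{h_ih_j}{\max\{\rho_i,\rho_j\}^d}\le C\sum_ih_i^2 .
\]
It thus suffices to bound the complete sum $\sum_{i,j}\xi_i\cdot S_{ij}$. Introduce the vector fields
\[
X=\sum_i\xi_i\,\varphi_{\rho_i}(\cdot-x_i),\qquad Z=\sum_je_j\int_0^1\varphi_{\rho_j}(\cdot-a_j-te_j)\dd t .
\]
Since $\sum_j[\varphi_{\rho_j}(\cdot-x_j)-\varphi_{\rho_j}(\cdot-a_j)]=-\operatorname{div}Z$, we have
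\[
\sum_{i,j}\xi_i\cdot S_{ij}=-\int X\cdot(K*\operatorname{div}Z)\dd y .
\]
The operator $Z\mapsto K*\operatorname{div}Z$ is a constant multiple of the orthogonal projection onto gradients, so it is bounded on $L^2$. The $i$th summands of $X$ and $Z$ are supported in $\overline B(a_i,2\rho_i)$ and bounded by $Ch_i\rho_i^{-d}$. These balls are disjoint for far pairs. Expanding the squares gives $\norm X_{L^2}^2+\norm Z_{L^2}^2\le C\Theta$, and \eqref{eq:Rbound} follows.

For the second assertion, keep $h$ and $\cP$ fixed. The function $J-\frac1N\sum_{\cP}g(x_{ij})$ extends smoothly to the segment from $a$ to $x$ and has gradient $-R$. Integrating \eqref{eq:Rbound} with $\xi=e$ along this segment yields
\[
\Big|J(x)-\frac1N\sum_{(i,j)\in\cP}\big(g(x_{ij})-g(a_{ij})\big)\Big|\le C\norm h^2 .
\]
Finally, for each $i$ with $h_i\ge1/4$,
\[
0\le\sum_{j:(i,j)\in\cP}\big(g(|a_{ij}|)-g(8h_i)\big)\le\int_1^{8h_i}\#\{j\mid|a_{ij}|\le t\}\,t^{1-d}\dd t\le Ch_i^2 .
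\]
Combining the last two estimates completes the proof.\qed

\section{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

\emph{Step 1: the radii.} Let $B_i=\overline B(a_i,r_0)$, and measure the part of $\nu_i$ outside this ball by
\[
\tau_i^2=\int_{\R^d\setminus B_i}|y-a_i|^2\dd\nu_i(y).
\]
Let $m_i=\nu_i(\R^d\setminus B_i)$. On $B_i$, the measure $\varphi_{r_0}(\cdot-a_i)-\nu_i$ is nonnegative with mass $m_i$, and $\varphi_{r_0}$ has mean zero. On the support of $\nu$ outside $B_i$, we have $|y-a_i|\ge9/10$. Hence
\begin{equation}\label{eq:bary}
|\beta_i-a_i|\le\frac{m_i}{10}+\int_{\R^d\setminus B_i}|y-a_i|\dd\nu_i\le\frac{10}9\tau_i .
\end{equation}
For $y\in B_j$, put $a(y)=a_j$. If $j\ne i$, then $|y-a(y)|\le|y-a_i|/9$. Expanding the squares therefore gives
\[
\frac{80}{81}\sum_i\tau_i^2\le\sum_i\int\big(|y-a_i|^2-|y-a(y)|^2\big)\dd\nu_i=2\sum_ia_i\cdot(a_i-\beta_i).
\]
The decomposition of $\nu$ into the measures $\varphi_{r_0}(\cdot-a_i)$ is admissible, so $\ip x{\beta-a}\ge0$. The right-hand side is thus at most $2\sum_ie_i\cdot(\beta_i-a_i)$. By \eqref{eq:bary} and the Cauchy--Schwarz inequality, $\norm\tau\le\frac94\norm e$. We set
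\[
h_i=|e_i|+2\tau_i .
\]
Then $|x_i-\beta_i|\le h_i$ and $\norm h\le6\norm e$. By Chebyshev's inequality, $\nu_j$ has mass at least $3/4$ in $\overline B(a_j,\max\{h_j,r_0\})$. For $(i,j)\in\cP$, this ball lies in $\overline B(a_i,5h_i)$.

\emph{Step 2: few pairs are weakly stretched.} With $w$ as in \eqref{eq:cell}, let $w_i(y)=w(y)-x_i\cdot y+p_i$. This function is convex and nonnegative. On the $j$th cell it is affine with gradient $x_j-x_i$. Thus
\[
x_{ij}\cdot\beta_{ij}=\int w_i\dd\nu_j+\int w_j\dd\nu_i,
\]
and the stretching factor $q_{ij}=x_{ij}\cdot\beta_{ij}/|x_{ij}|^2$ is nonnegative. We claim that for all $i$ and all $M,r>0$,
\begin{equation}\label{eq:stretch}
\#\{j\mid(i,j)\in\cP,\ r\le|x_{ij}|<2r,\ q_{ij}\le M\}\le CMr\,h_i^{d-1}.
\end{equation}
For each such $j$, we have $\int w_i\dd\nu_j\le4Mr^2$. Put $t=16Mr^2$, and let $Q$ be the closed cube of side $10h_i$ centered at $a_i$. By Markov's inequality and Step~1, $\nu_j$ has mass at least $1/2$ in
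\[
S=\{y\in Q\mid w_i(y)<t,\ |\nabla w_i(y)|\ge r\}.
\]
Since $w_i$ is convex and nonnegative, $\min\{w_i,t\}$ has total variation at most $2t$ on every line. Integrating along the coordinate directions gives
\[
r|S|\le\int_Q|\nabla\min\{w_i,t\}|\dd y\le2d\,t\,(10h_i)^{d-1}.
\]
The measure $\nu=\sum_j\nu_j$ has density at most $C$, so the number of indices $j$ is at most $2\nu(S)\le C|S|$. This proves \eqref{eq:stretch}.

\emph{Step 3: summation over scales.} Fix $i$, and sort the pairs $(i,j)\in\cP$ into the classes $r_m\le|x_{ij}|<2r_m$, where $r_m=2^{-m}\cdot8h_i$ and $m\ge1$. Each pair contributes $q_{ij}|x_{ij}|^{2-d}\ge0$ to $N\cQ$.

Let $d=2$. A pair in class $m$ contributes at most $2(1+m)$ to $2N(\cN+\cB)$. If $q_{ij}>24(1+m)$, this is covered by its contribution to $N\cQ/12$. By \eqref{eq:stretch}, the remaining pairs contribute at most
\[
C\sum_{m\ge1}(1+m)^22^{-m}h_i^2\le Ch_i^2 .
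\]

Let $d=3$. A pair contributes at most $4/|x_{ij}|$ to $2N(\cN+\cB)$, which is covered by $N\cQ/12$ if $q_{ij}>48$. By \eqref{eq:stretch}, the number of remaining pairs in class $m$ is at most $\min\{N,C_1r_mh_i^2\}$ for an absolute constant $C_1$. This number is zero if $C_1r_mh_i^2<1$. There are at most $1+\log_2N$ classes with $1\le C_1r_mh_i^2\le N$, and each contributes at most $4C_1h_i^2$. The classes with $C_1r_mh_i^2>N$ contribute at most $\sum4N/r_m\le8C_1h_i^2$. The total is at most $Ch_i^2\log N$.

Summing over $i$ and using $\norm h\le6\norm e$ proves the lemma.\qed

\end{document}
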